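\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Ex}{\mathbf{E}}

\title{Weighted Multi-Cover by Halfspaces in Three Dimensions:\\
Factor $11$ in Polynomial Time and $2+\eps$ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the following covering problem in $\RR^3$. Points have integer
demands, halfspaces have non-negative costs, and the task is to buy a
cheapest collection of distinct halfspaces that covers every point as
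often as it demands. Chekuri, Clarkson and Har-Peled gave an $O(1)$
approximation for unit costs, and Bansal and Pruhs extended it to
arbitrary costs. We replace these bounds by small explicit constants.
For arbitrary costs and demands, we give a randomized polynomial-time
algorithm whose expected cost is at most $11f$, where $f$ is the value
of the natural LP relaxation. For unit costs the bound is $9f$. We also
give a randomized $(2+\eps)$ approximation for arbitrary costs and
demands, which runs in quasi-polynomial time for every fixed $\eps>0$.
The results carry over to disks in the plane.
\end{abstract}

\section{Introduction}

An instance of \emph{weighted set multi-cover} consists of a finite set
$P$ of points and a finite family $\F$ of sets, called \emph{ranges}.
Every point $p$ has an integer demand $d(p)$ and every range has a cost.
A \emph{multi-cover} is a subfamily in which each point $p$ lies in at
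least $d(p)$ ranges; no range may be used twice. We want a multi-cover
of minimum cost, and we write $\opt$ for that cost. Unit demands give
the set cover problem, so for general set systems a logarithmic
approximation ratio is the best possible unless
$\mathrm{P}=\mathrm{NP}$ \cite{ds}.

Geometry helps. Let $f\le\opt$ be the value of the natural LP
relaxation. The main geometric theorem of Chekuri, Clarkson and
Har-Peled \cite{cch} says that for halfspaces in $\RR^3$ with unit
costs, a multi-cover of expected size $O(f)$ can be found in randomized
polynomial time. They asked whether costs can be accommodated, and
whether local search applies to multi-cover.

Both questions have been pursued. Quasi-uniform sampling, introduced by
Varadarajan \cite{v} and refined by Chan et al.\ \cite{cgks}, gives cost
$O(f)$ for weighted set cover. Bansal and Pruhs \cite{bp} extended this
to weighted multi-cover. To our knowledge, their $O(1)$ ratio is the
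best published guarantee when both costs and demands are arbitrary, even
if quasi-polynomial time is allowed.

Small ratios are known when one of the two is trivial. With unit costs
and unit demands there is a PTAS \cite{mr}. With arbitrary costs and
unit demands there is a quasi-polynomial time approximation scheme, due
to Mustafa, Raman and Ray \cite{mrr}. With unit costs and arbitrary
demands, Raman and Ray \cite{rr} obtained a polynomial-time $(2+\eps)$
approximation for disks and other non-piercing regions. These ratios are
relative to $\opt$ and do not bound the integrality gap. The smallest
published constant relative to $f$ that we know of is $13.4$, which
follows from the $\eps$-nets of Bus et al.\ \cite{bgmr}. It applies to
the special case of hitting disks in the plane, with unit costs and unit
demands.

\paragraph{Our results.}
We give three randomized algorithms for multi-cover by halfspaces in
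$\RR^3$. All of them allow arbitrary demands.
\begin{itemize}
\item For arbitrary costs, expected cost at most $11f$ in expected
polynomial time (Theorem~\ref{thm:weighted}).
\item For unit costs, expected size at most $9f$ in polynomial time
(Theorem~\ref{thm:unit}).
\item For arbitrary costs and fixed $\eps>0$, expected cost at most
$f+(1+\eps)\opt\le(2+\eps)\opt$ in expected quasi-polynomial time
(Theorem~\ref{thm:two}).
\end{itemize}
The first two results strengthen the halfspace theorem of \cite{cch},
and the first also strengthens the halfspace case of \cite{bp}. Both
constants are below $13.4$, although the problem is more general. The
interest of the second result is that it is relative to $f$; against
$\opt$, the algorithms of \cite{mr,rr} are better where they apply. The
third result attains for arbitrary costs the ratio that \cite{rr}
attains for unit costs. We do not know how to make it run in polynomial
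time.

The LP rounding uses neither cuttings nor repeated halving. It takes one
random sample, and shows that the LP value of what remains has dropped
by a large factor. The analysis is a double counting in the manner of
Clarkson and Shor \cite{cs}, applied to the shallow cells of
\cite{cgks}. The $(2+\eps)$ approximation combines two known ideas. As
in \cite{rr}, we pay once for large demands through the LP and once for
small demands through an approximation scheme. For the latter we adapt
the separator method of Adamaszek and Wiese \cite{aw} and of \cite{mrr}.

\section{Preliminaries}

\subsection{Problem statement and notation}

Let $\I=(P,\F)$ be an instance with $n$ points and $m$ halfspaces in
$\RR^3$. We identify ranges with their indices. Range $i$ has cost
$w_i$, and $\F_p$ is the family of ranges containing $p$. For a vector
$z$ indexed by ranges and $A\subseteq\F$, put $z(A)=\sum_{i\in A}z_i$.
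We assume that the instance is feasible. We also assume that costs are
positive, since free ranges can be taken at the outset. After small
translations that preserve all incidences, the halfspaces are open and
no point of $P$ lies on a bounding plane.

\begin{defn}
For $A\subseteq\F$, the \emph{residual} instance $\I\setminus A$ has
ranges $\F\setminus A$ and demands $\max(0,d(p)-|\F_p\cap A|)$. A point
is \emph{unsatisfied} by $A$ if its residual demand is positive.
\end{defn}

\begin{defn}
A \emph{cell} of $\G\subseteq\F$ is a nonempty family of the form
$\F_p\cap\G$ with $p\in P$. Its \emph{depth} is its cardinality.
\end{defn}

The next lemma is the only geometric fact used in
Section~\ref{sec:lp}. Its order of magnitude is well known \cite{cs}. We
need the constant, and give a proof in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
For every $k\ge1$, a family of $g$ halfspaces in $\RR^3$ has at most
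$(k+1)^2g$ cells of depth at most $k$.
\end{lemma}

\subsection{LP relaxation}

The relaxation is
\[
f(\I)=\min\Big\{\sum_i w_ix_i \;:\; x(\F_p)\ge d(p)\text{ for all }
p\in P,\quad x\in[0,1]^{\F}\Big\}.
\]
A feasible $x$ is a \emph{fractional solution}. As $x_i\le1$, its
restriction to $\F\setminus A$ is a fractional solution of
$\I\setminus A$, for every $A$.

\subsection{Overview of the rounding}

Sample every range with probability proportional to $x_i$. An
unsatisfied point lies in much LP mass but in few sampled ranges. So
there are many small tuples of unsampled ranges that contain it. If such
a tuple were added to the sample, it would make up most of a shallow
cell. Shallow cells are few, and hence the tuples have small total mass.
We build a fractional solution of the residual instance by letting each
tuple pass its mass to its cheapest member. With this choice, the cost
can be bounded separately at each cost threshold.

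The estimates involve the quantities
\[
T_k(\mu)=\sum_{l=1}^k\frac{\mu^l}{l!},\qquad
B(j,k)=(k+j+1)^2\sum_{l=0}^{j}\binom{k+j}{l}.
\]
We use two standard inequalities:
\begin{equation}\label{eq:std}
T_k(k)\ge \frac{e^k}{2}-1\ge0.49\,e^k\quad(k\ge5),\qquad
\sum_{l=0}^j\binom sl\le z^j\Big(1+\frac1z\Big)^s\quad(z\ge1).
\end{equation}
The first holds because a Poisson variable with integer mean $k$ has
median $k$. The second follows from the binomial theorem.

\section{Rounding the LP for Halfspaces in 3d}\label{sec:lp}

\subsection{Sampling and the residual instance}

Let $R$ contain each range $i$ independently with probability
$\pi_i<1$. For $K\subseteq\F$ put
\[
\rho(K)=\prod_{i\in K}\frac{\pi_i}{1-\pi_i}.
\]
For $j\ge0$ and $k\ge1$, let $\K(j,k)$ be the random collection of all
$K\subseteq\F\setminus R$ such that $1\le|K|\le k$ and $K\subseteq\F_p$
for some point $p$ with $|\F_p\cap R|\le j$.

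\begin{lemma}\label{lem:count}
$\displaystyle
\Ex\Big[\sum_{K\in\K(j,k)}\rho(K)\min_{i\in K}w_i\Big]
\le B(j,k)\sum_iw_i\pi_i$.
\end{lemma}

\begin{proof}
Fix $\G\subseteq\F$. Call a pair $(A,K)$ of disjoint subfamilies of $\G$
\emph{admissible} if $1\le|K|\le k$ and some point $p$ has
$K\subseteq\F_p$ and $|\F_p\cap A|\le j$. If $K\in\K(j,k)$ and
$K\subseteq\G$, then $(R\cap\G,K)$ is admissible. By independence,
$\Pr[R\cap\G=A]\,\rho(K)=\Pr[R\cap\G=A\cup K]$. Therefore
\[
\Ex\Big[\sum_{K\in\K(j,k),\,K\subseteq\G}\rho(K)\Big]
\le\sum_{(A,K)\text{ admissible}}\Pr[R\cap\G=A\cup K].
\]
Group the pairs by their union $A'=A\cup K$. Given $A'$, a pair is
determined by $K$. Moreover, $K$ arises from a cell of $A'$ of depth at
most $k+j$ by deleting at most $j$ ranges. By Lemma~\ref{lem:cells}, at
most $B(j,k)|A'|$ pairs have union $A'$. The right side is thus at most
$B(j,k)\,\Ex|R\cap\G|=B(j,k)\,\pi(\G)$.

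Apply this to $\G=\{i:w_i\ge\theta\}$ and integrate over $\theta>0$. A
tuple $K$ is counted exactly when $\theta\le\min_{i\in K}w_i$, and the
integral of $\pi(\G)$ is $\sum_iw_i\pi_i$.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $x$ be a fractional solution of $\I$ with $x_i<1/11$ for all $i$.
Let $R$ be sampled with $\pi_i=tx_i$, where $t=19/2$. Then
\[
\Ex\big[f(\I\setminus R)\big]\le\frac3{22}\sum_iw_ix_i .
\]
\end{lemma}

\begin{proof}
For $0\le j<m$, put $\mu_j=t(1+10j/11)$ and $k_j=8j+10$. Start with the
zero vector $y$ on $\F\setminus R$. For every $j$ and every
$K\in\K(j,k_j)$, add $\rho(K)/T_{k_j}(\mu_j)$ to the coordinate of one
cheapest range of $K$. We show that the vector with coordinates
$\min(1,y_i)$ is a fractional solution of $\I\setminus R$, and then
bound its cost.

\emph{Feasibility.} For every $U\subseteq\F$ we have
\begin{equation}\label{eq:tuples}
\sum_{K\subseteq U,\ 1\le|K|\le k}\rho(K)\ \ge\ T_k(\pi(U)).
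\end{equation}
To see this, expand the right side by the multinomial theorem. Every
monomial involves at most $k$ ranges. Those involving exactly the ranges
of $K$ sum to at most $\prod_{i\in K}(e^{\pi_i}-1)\le\rho(K)$.

Let $p$ be unsatisfied by $R$. Write $d=d(p)$ and $a=|\F_p\cap R|$, so
that its residual demand is $d-a$. Let $A$ consist of the ranges of
$\F_p\setminus R$ with $y_i\ge1$. If $|A|\ge d-a$, the constraint of $p$
holds. Otherwise $U=\F_p\setminus(R\cup A)$ omits at most $d-1$ ranges
of $\F_p$, and so
\[
\pi(U)\ge t\Big(d-\frac{d-1}{11}\Big)=\mu_{d-1}.
\]
Fix $j$ with $a\le j\le d-1$. Every nonempty $K\subseteq U$ of size at
most $k_j$ belongs to $\K(j,k_j)$, and $\pi(U)\ge\mu_j$. By
\eqref{eq:tuples}, this value of $j$ contributes at least $1$ to $y(U)$.
Hence $y(U)\ge d-a$. No coordinate in $U$ is truncated, so the
constraint of $p$ holds again.

\emph{Cost.} By Lemma~\ref{lem:count},
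\[
\Ex\Big[\sum_iw_iy_i\Big]\le t\sigma\sum_iw_ix_i,
\qquad\text{where}\quad
\sigma=\sum_{j\ge0}\frac{B(j,k_j)}{T_{k_j}(\mu_j)} .
\]
Direct summation gives $T_{10}(9.5)>8620$, so the term $j=0$ is less
than $121/8620<0.01404$. For $j\ge1$ we have $\mu_j\ge k_j$, so the
denominator is at least $0.49e^{8j+10}$. The term $j=1$ is then at most
$8000/(0.49e^{18})<0.00025$. For $j\ge2$, inequality \eqref{eq:std} with
$z=9$ gives $B(j,k_j)\le3\cdot24^j(9j+11)^2$. These terms sum to at most
\[
\frac{3}{0.49e^{10}}\sum_{j\ge2}(9j+11)^2(24e^{-8})^j<0.00002 .
\]
Thus $\sigma<0.01431<3/209$, and $t\sigma<3/22$.
\end{proof}

\subsection{The algorithm}

While some demand is positive, perform the following round on the
current residual instance.
\begin{enumerate}
\item Compute an optimal fractional solution $x$.
\item Take every range with $x_i\ge1/11$.
\item Take each of the other ranges independently with probability
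$9.5\,x_i$.
\end{enumerate}
The vector $y$ of Lemma~\ref{lem:residual} is used only in the analysis.

\begin{theorem}\label{thm:weighted}
Let $\I$ be a multi-cover instance of points and halfspaces in $\RR^3$,
with arbitrary demands and non-negative costs. In expected polynomial
time, the algorithm returns a multi-cover of expected cost at most
$11f(\I)$.
\end{theorem}

\begin{proof}
Let $f_r$ be the LP value at the start of round $r$, and let $C_r$ be
the cost paid in that round. Both are zero after termination. Condition
on the earlier rounds, and write $f_r=f'+f''$, where $f'$ is the
contribution of the ranges taken in Step~2. That step costs at most
$11f'$. Step~3 costs $9.5f''$ in expectation. Lemma~\ref{lem:residual}
applies to the instance left by Step~2, and gives
$\Ex[f_{r+1}]\le3f''/22$. Hence
\[
\Ex[C_r+11f_{r+1}]\le11f'+9.5f''+1.5f''=11f_r .
\]
Taking expectations and summing over $r$ gives
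$\Ex[\sum_rC_r]\le11f_1$.

In every round $x(\F)\ge1$, so some range is taken with probability at
least $1-e^{-9.5}$. The expected number of rounds is therefore at most
$2m$.
\end{proof}

\subsection{Unit costs}

For unit costs, a single LP solution suffices and the constant is
smaller. Compute an optimal $x$, take the ranges with $x_i\ge1/9$, and
discard those with $x_i=0$. Give each remaining range an independent
exponential clock of rate $x_i$. When its clock rings, take the range if
it contains a point that is still unsatisfied. Only the order of the
clocks matters, and it is obtained by drawing ranges without replacement
with probabilities proportional to $x_i$. For unit demands, this use of
clocks is the set cover rounding of Buchbinder, Naor and Schwartz
\cite{bns}.

\begin{theorem}\label{thm:unit}
For points and halfspaces in $\RR^3$ with unit costs and arbitrary
demands, this polynomial-time algorithm returns a multi-cover of
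expected size at most $9f(\I)$.
\end{theorem}

\begin{proof}
The output is feasible because the support of $x$ is a multi-cover.
Ranges with $x_i\ge1/9$ cost at most nine times their LP contribution.
Pass to the residual instance, and let $f''$ be the remaining LP mass.
It is enough to show that the clocks select at most $9f''$ ranges in
expectation.

Let $R_t$ be the family of ranges whose clocks have rung by time $t$. A
point is unsatisfied at time $t$ exactly when it is unsatisfied by
$R_t$, since all its ranges are taken until its demand is met. Let $L_t$
consist of the ranges outside $R_t$ that contain such a point, and put
$a(t)=\Ex[x(L_t)]$. The expected number of selected ranges is
$\int_0^\infty a(t)\,dt$. As $a$ is non-increasing and at most $f''$,
this is at most $7f''+\sum_{t\ge7}a(t)$, where the sum is over integers.

Fix integers $t\ge7$ and $j\ge0$, and put $k=t+6j$. The sample $R=R_t$
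has $\pi_i=1-e^{-tx_i}\le tx_i$. Give a sequence $(i_1,\dots,i_l)$ of
ranges, with repetitions allowed, the mass
$t^lx_{i_1}\cdots x_{i_l}/l!$. The sequences whose set of entries is
exactly $K$ have total mass $\prod_{i\in K}(e^{tx_i}-1)=\rho(K)$.

Let $L_{t,j}$ consist of the ranges $i\in L_t$ that contain an
unsatisfied point $p$ with $|\F_p\cap R|=j$. For such $i$ and $p$, the
family $U=\F_p\setminus R$ satisfies $t\,x(U)\ge t(j+1-j/9)\ge k$.
Consider the sequences of length at most $k$ that start with $i$ and
have all entries in $U$. Their total mass is at least $tx_iT_k(k)/k$,
and their sets of entries belong to $\K(j,k)$. Different ranges $i$ give
different sequences. Hence
\[
t\,x(L_{t,j})\,\frac{T_k(k)}k\le\sum_{K\in\K(j,k)}\rho(K).
\]
By Lemma~\ref{lem:count}, the right side has expectation at most
$B(j,k)\,tf''$. Consequently
\[
a(t)\le f''\sum_{j\ge0}c(t,j),\qquad\text{where}\quad
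c(t,j)=\frac{k\,B(j,k)}{T_k(k)},\quad k=t+6j .
\]

It remains to check that $\sum_{t\ge7}\sum_{j\ge0}c(t,j)<2$. Let
$\bar c(t,j)\ge c(t,j)$ be obtained by replacing the denominator with
$0.49e^k$.
\begin{itemize}
\item Direct summation gives
$c(7,0)+c(8,0)+c(9,0)<\frac{448}{655.5}+\frac{648}{1765}
+\frac{900}{4758}<1.24$.
\item We have $\bar c(10,0)<0.113$, and $\bar c(t+1,0)<\bar c(t,0)/2$
for $t\ge10$. These terms sum to less than $0.23$.
\item We have $\bar c(7,1)<0.203$ and $\bar c(7,2)<0.025$. By
\eqref{eq:std} with $z=6$,
\[
\sum_{j\ge3}\bar c(7,j)\le0.0055\sum_{j\ge3}(6j+7)(7j+8)^2\,0.044^j
<0.011 .
\]
For $j\ge1$ and $t\ge7$, increasing $t$ by one multiplies $\bar c(t,j)$
by at most $\frac{14}{13}\big(\frac{16}{15}\big)^2\frac76\,e^{-1}<0.53$.
Here $7/6\ge(k+j+1)/(k+1)$ bounds the growth of each binomial
coefficient. So the terms with $j\ge1$ sum to less than
$0.24/0.47<0.52$.
\end{itemize}
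The total is less than $1.99$.
\end{proof}

\section{A $(2+\eps)$ Approximation in Quasi-Polynomial Time}

We first spend little more than $f$ to make all demands logarithmic. We
then solve the residual instance almost optimally.

\subsection{Reducing the demands}

\begin{lemma}\label{lem:reduce}
For $0<\gamma\le1/4$, one can find in expected polynomial time a family
$R$ of expected cost at most $(1+3\gamma)f(\I)$, such that all demands
of $\I\setminus R$ are at most
$\Delta=\lceil\log_{1+\gamma}(n/\gamma)\rceil$.
\end{lemma}

\begin{proof}
Let $x$ be optimal, and take range $i$ independently with probability
$\min(1,(1+\gamma)x_i)$. Suppose that a point has residual demand $d'>0$
after the ranges of probability one are taken. Let $Y$ count the other
sampled ranges that contain it. Then $\Ex[Y]\ge(1+\gamma)d'$, so
\[
\Ex[(1+\gamma)^{-Y}]\le
\exp\Big(-\frac{\gamma}{1+\gamma}\Ex[Y]\Big)\le e^{-\gamma d'} .
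\]
By Markov's inequality,
$\Pr[Y<d'-\Delta]\le(1+\gamma)^{d'-\Delta}e^{-\gamma d'}\le\gamma/n$.
Thus all residual demands are at most $\Delta$ with probability at least
$1-\gamma$. Resample until this happens. The accepted sample has
expected cost at most $(1+\gamma)f/(1-\gamma)\le(1+3\gamma)f$.
\end{proof}

\subsection{Splitting the given instance}

We use two classical theorems. The first is the $\eps$-net theorem
\cite{hw}, in the following form. Let $\nu$ be a measure of total mass
at most one on a finite family of halfspaces in $\RR^3$, and let
$0<\eta\le1/2$. Then some $O(\eta^{-1}\log\eta^{-1})$ of the halfspaces
cover every point of $\RR^3$ that lies in halfspaces of total mass more
than $\eta$.

The second is the planar separator theorem \cite{lt}. The $N$ vertices
of a planar graph with non-negative vertex weights can be partitioned
into $V_1,Z,V_2$ such that $|Z|=O(\sqrt N)$, no edge joins $V_1$ to
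$V_2$, and each of $V_1,V_2$ has at most $2/3$ of the total weight.

A \emph{split} of $\I$ is a triple $(S,P_1,P_2)$, where $S\subseteq\F$
and $P_1,P_2$ partition the points unsatisfied by $S$. The parts may be
empty.

\begin{lemma}\label{lem:split}
Suppose that all demands are at most $\Delta$, and let
$0<\delta\le1/12$. One can list $(m+2)^{(\Delta/\delta)^{O(1)}}$ splits,
in polynomial time per split, with the following property. For every
nonempty multi-cover $O$, some listed split satisfies
\[
|O_1|,|O_2|\le\tfrac34|O|
\qquad\text{and}\qquad
w(S)+w(O_1)+w(O_2)\le(1+\delta)w(O),
\]
where $O_b$ consists of the ranges of $O\setminus S$ that contain a
point of $P_b$.
\end{lemma}

\begin{proof}
Put $\eta=c(\delta/\Delta^2)^3$ for a small absolute constant $c$. Let
$s=O(\Delta\eta^{-1}\log\eta^{-1})$ be $\Delta$ times the bound in the
$\eps$-net theorem. Fix a tetrahedron $\Sigma$ with $P$ in its interior.

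\emph{The list.} Go over all $S\subseteq\F$ with $|S|\le s$. If $S$
satisfies every point, list $(S,\emptyset,\emptyset)$. Otherwise form
the arrangement of the bounding planes of $S$ and of $\Sigma$. Let $V$
be the set of its vertices that lie in $\Sigma$ and in fewer than
$\Delta$ ranges of $S$.

The argument of \cite{cs} bounds $|V|$. Keep each range of $S$ with
probability $1/(2\Delta)$, and remove the kept halfspaces from $\Sigma$.
The remaining polytope has at most $2(|S|/(2\Delta)+4)$ vertices in
expectation. A point of $V$ is one of them if three planes defining it
are present and no range containing it is kept. This has probability at
least $(2\Delta)^{-3}/2$. Hence
\[
|V|\le16\Delta^2s+128\Delta^3=O(\Delta^3\eta^{-1}\log\eta^{-1}).
\]

Let $Q$ be the convex hull of $V$; passing to such a hull is a device
used by Chan \cite{chan}. An unsatisfied point lies in fewer than
$\Delta$ ranges of $S$. Since the ranges are open, all vertices of its
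region of the arrangement belong to $V$. So $Q$ is three-dimensional and
contains every unsatisfied point.

Triangulate the facets of $Q$ without adding vertices, and fix a vertex
$v_0$ of $Q$. The tetrahedra spanned by $v_0$ and the triangles, some of
them flat, cover $Q$. Assign each unsatisfied point to one triangle
whose tetrahedron contains it. For every coloring of the triangles with
colors $1$ and $2$, list the split in which $P_b$ consists of the points
assigned to color $b$. There are at most $(m+1)^s$ choices of $S$, and
$2^{O(|V|)}$ colorings for each.

\emph{A good split.} Define a probability measure on $O$ by
\[
\nu_i=\frac{w_i}{2w(O)}+\frac1{2|O|}.
\]
Apply the $\eps$-net theorem $\Delta$ times with threshold $\eta$, each
time to the ranges of $O$ not chosen before. Let $S$ be the union of
these disjoint nets. If a point lies in ranges of $O\setminus S$ of
total mass more than $\eta$, then each net covers it, so it lies in at
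least $\Delta$ ranges of $S$. Therefore the ranges of $O\setminus S$
containing any given point of $V$ have mass at most $\eta$.

If $S$ satisfies all points, we are done. Otherwise consider the planar
graph of the triangulated boundary of $Q$. Let each range of
$O\setminus S$ that contains a vertex of $Q$ put weight one on one such
vertex. Take a separator partition $V_1,Z,V_2$. Color a triangle $2$ if
it has a vertex in $V_2$, and $1$ otherwise. A triangle of color $b$
then has all its vertices in $V_b\cup Z$.

Let $X$ consist of the ranges of $O\setminus S$ that contain a vertex of
$Z\cup\{v_0\}$. For small enough $c$,
\[
\nu(X)\le(|Z|+1)\eta=O\Big(\sqrt{\Delta^3\eta\log\eta^{-1}}\Big)
=O(\Delta^{3/2}\eta^{1/3})
\]
is at most $\delta/2$. Thus $w(X)\le\delta w(O)$ and $|X|\le\delta|O|$.

Consider a range in $O_b\setminus X$. It meets a tetrahedron of color
$b$, so it contains a vertex of that tetrahedron, and this vertex must
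be in $V_b$. The vertices of a convex polytope that lie in an open
halfspace induce a connected subgraph of its edge graph. As the range
avoids $Z$, all vertices of $Q$ that it contains are in $V_b$. It
follows that $O_1\cap O_2\subseteq X$, which gives the bound on the
cost. It also follows that $|O_b\setminus X|$ is at most the weight of
$V_b$. Hence $|O_b|\le(2/3+\delta)|O|\le\frac34|O|$.
\end{proof}

\subsection{The algorithm}

For instances with demands at most $\Delta$, define a recursive
procedure $\mathrm{Solve}(\I,h)$. If no demand is positive, it returns
the empty family. Otherwise, if $h=0$, it fails. If $h>0$, it tries
every split $(S,P_1,P_2)$ listed by Lemma~\ref{lem:split}. For $b=1,2$
it calls $\mathrm{Solve}$ with parameter $h-1$ on the restriction of
$\I\setminus S$ to $P_b$. If both calls succeed, the union of their
outputs with $S$ is a multi-cover. The procedure returns the cheapest
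such union, and fails if there is none.

\begin{lemma}\label{lem:solve}
If $\I$ has demands at most $\Delta$ and has a multi-cover $O$ with
$|O|<(4/3)^h$, then $\mathrm{Solve}(\I,h)$ returns a multi-cover of cost
at most $(1+\delta)^hw(O)$.
\end{lemma}

\begin{proof}
We use induction on $h$. The claim is clear if no demand is positive.
This includes the case $h=0$, where $O$ is empty. Otherwise take the
split that Lemma~\ref{lem:split} provides for $O$. The family $O_b$ is a
multi-cover of the $b$th subinstance, and $|O_b|<(4/3)^{h-1}$. So this
split yields cost at most
\[
w(S)+(1+\delta)^{h-1}\big(w(O_1)+w(O_2)\big)\le(1+\delta)^hw(O).
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
Let $\I$ be a multi-cover instance of points and halfspaces in $\RR^3$,
with arbitrary demands and non-negative costs, and with input size $N$.
For $0<\eps\le1$, a randomized algorithm finds a multi-cover of expected
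cost at most
\[
f(\I)+(1+\eps)\opt\ \le\ (2+\eps)\opt
\]
in expected time $N^{(\eps^{-1}\log N)^{O(1)}}$.
\end{theorem}

\begin{proof}
Put $\gamma=\eps/4$, and compute $R$ by Lemma~\ref{lem:reduce}. Let
$h=\lfloor\log_{4/3}m\rfloor+1$ and $\delta=\gamma/(3h)$. Return $R$
together with $\mathrm{Solve}(\I\setminus R,h)$.

If $O$ is optimal for $\I$, then $O\setminus R$ is a multi-cover of
$\I\setminus R$. By Lemma~\ref{lem:solve}, the second part costs at most
$(1+\delta)^h\opt\le(1+\gamma)\opt$. The expected total is at most
\[
(1+3\gamma)f+(1+\gamma)\opt\le f+(1+\eps)\opt .
\]
The recursion has depth $O(\log m)$, and both $\Delta$ and $1/\delta$
are polynomial in $\eps^{-1}\log N$. The running time follows from
Lemma~\ref{lem:split}.
\end{proof}

\section{Generalizations and Applications}

\paragraph{Other set systems.}
Section~\ref{sec:lp} uses only the incidences between points and ranges.
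Theorems~\ref{thm:weighted} and~\ref{thm:unit} therefore hold for every
set system in which any $g$ ranges have at most $(k+1)^2g$ cells of
depth at most $k$, for all $k\ge1$.

\paragraph{Disks.}
A point $(a,b)$ lies in the disk with center $(u,v)$ and radius $r$
exactly when
\[
(a^2+b^2)-2au-2bv\le r^2-u^2-v^2 .
\]
This is a linear inequality in $(a,b,a^2+b^2)$, and also in
$(u,v,r^2-u^2-v^2)$. So two planar problems are special cases of ours:
covering points that have demands by disks, and hitting disks that have
demands by points. For both, and with arbitrary demands, we obtain the
following bounds on the expected cost.
\begin{itemize}
\item In polynomial time, $11f$ for arbitrary costs and $9f$ for unit
costs.
\item In quasi-polynomial time, $(2+\eps)\opt$ for arbitrary costs and
fixed $\eps>0$.
\end{itemize}

\section{Conclusions}

For multi-cover by halfspaces in $\RR^3$, the integrality gap is at most
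$11$ with arbitrary costs and at most $9$ with unit costs. The
$\eps$-net lower bound of Pach and Woeginger \cite{pw} for halfplanes
shows that neither constant can be less than $2$. We have not determined
the true values.

We leave two algorithmic questions for arbitrary costs and demands. Can
the ratio $2+\eps$ be reached in polynomial time? Can a constant ratio
below $2$ be reached in quasi-polynomial time?

\appendix

\section{Counting shallow cells of halfspaces}\label{app:cells}

We prove Lemma~\ref{lem:cells}. Counting faces through local extrema
follows Clarkson \cite{cl} and Welzl \cite{we}, and the use of set pairs
follows Alon and Kalai \cite{ak}. We need the skew version of
Bollob\'as's theorem \cite{fr}. Let $(A_l,B_l)$, $l=1,\dots,M$, be pairs
of disjoint sets with $|A_l|\le a$ and $|B_l|\le b$. If
$B_l\cap A_{l'}\ne\emptyset$ whenever $l<l'$, then
$M\le\binom{a+b}{a}$.

\paragraph{Setting up the arrangement.}
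An arrangement of $g$ planes has at most $(g^3+5g)/6+1$ regions. For
$1\le g<2k$ this is at most $(k+1)^2g$, so assume $g\ge2k$.

Enclose $P$ in the interior of a cone with three facets, whose edges
point strictly upward. With each facet associate an \emph{auxiliary}
open halfspace, bounded by the plane of the facet and disjoint from the
cone. Perturb the $g+3$ planes without changing the incidences with $P$.
We may then assume that any three planes meet in a single point, no four
meet, no line of intersection is horizontal, and all vertices have
different heights.

\paragraph{Valleys and peaks.}
Let $v$ be a vertex on a plane $h$. Two further halfspaces have $v$ on
their boundary, and the part of $h$ outside both is a closed wedge with
apex $v$. Call $v$ a \emph{valley} of $h$ if it is the lowest point of
this wedge, and a \emph{peak} of $h$ if it is the highest.

A plane $h$ has at most $\binom{b+2}2$ valleys that lie in at most $b$
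halfspaces. Indeed, list them as $v_1,v_2,\dots$ by increasing height.
Let $A_l$ be the pair of halfspaces defining the wedge of $v_l$, and let
$B_l$ be the family of halfspaces containing $v_l$. These are disjoint.
If $l<l'$, then $v_l$ is too low to lie in the wedge of $v_{l'}$, so
$B_l$ meets $A_{l'}$. The set-pair theorem gives the bound. The same
bound holds for peaks, by symmetry.

\paragraph{Charging cells to vertices.}
Each cell of depth at most $k$ corresponds to its own open region of the
arrangement inside the cone. Charge the cell to the lowest vertex $v$ of
that region. Of the eight octants at $v$, only the one spanned by the
three upward edge directions has $v$ as its lowest point. Hence no
vertex is charged twice.

Suppose that the region lies in exactly $r$ of the three halfspaces
whose planes pass through $v$. Then $v$ lies in at most $k-r$
halfspaces, because the region lies in no auxiliary halfspace.
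\begin{itemize}
\item Suppose $r\le1$. Whenever the region is outside two of the three
halfspaces, their wedge in the third plane is a facet of the upward
octant. So $v$ is a valley of that plane. If $r=1$, this plane is not
auxiliary. If $r=0$, it can be chosen not to be auxiliary, unless $v$ is
the apex of the cone. There are at most $g\binom{k+2}2+1$ such cells.
\item Suppose $r\ge2$. The region is inside two of the halfspaces, and
their wedge in the third plane is the reflection in $v$ of a facet of
the upward octant. So $v$ is a peak of that plane, and it lies in at
most $k-2$ halfspaces. There are at most $(g+3)\binom k2$ such cells.
\end{itemize}
The total is at most $(k^2+k+1)g+3\binom k2+1$. Since
$3\binom k2+1\le2k^2\le kg$, this is at most $(k+1)^2g$. \qed

\end{document}
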